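# Limit Cycles of Douglas–Rachford Splitting for Group-Sparse Feedback Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Li and Ni write the sparse feedback linear-quadratic (SF-LQ) problem, with a block-diagonal Lyapunov matrix, as a nonsmooth convex function plus a group $\ell_0$-penalty, and solve it by Douglas–Rachford (DR) splitting. They prove convergence for small step sizes when the iterates stay in a region of smoothness, and leave open the persistent oscillations that they observe otherwise. We describe the unmodified iteration for every step size and every relaxation parameter in $(0,2)$, without smoothness or strong convexity. For every feasible instance with positive definite weights and noise covariances, and all penalty weights outside a set of Hausdorff dimension zero, every run has a periodic orbit in its limit set. The same holds for any proper, closed, coercive, convex, semialgebraic loss. If, in addition, the state-input cross weight and the noise covariances avoid a null set, there are finitely many periodic orbits and every run converges to one of them. The average over a period yields a stabilizing gain. A scalar plant shows that periodic orbits cannot be replaced by fixed points and that the exceptional set can be uncountable.

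**Index Terms.** Linear-quadratic problem, sparse feedback, DR splitting, limit cycles, semialgebraic optimization.

## I. Introduction

Splitting methods with a hard-thresholding step are a standard tool for choosing the communication links of a distributed controller. Their convergence theory mostly concerns small step sizes. However, with step size $\eta$ and penalty weight $\gamma$, a link is removed only when its block falls below $\sqrt{2\gamma\eta}$, so small steps also weaken the selection of links.

Feng, Li and Ni [1] meet this conflict in their experiments. A small step restores convergence at the expense of sparsity. Larger steps produce regular oscillations, from which a sparse gain can still be recovered along a subsequence. They leave the behavior outside their smoothness assumption as an open problem.

We show that periodic behavior is the rule, in three steps. First, we view DR splitting as a system that switches among finitely many nonexpansive maps. We prove that on minimal invariant sets its residual forgets the remote past exponentially fast, although the maps need not be contractions. Second, we deduce that aperiodic minimal sets occur only for a set of penalty weights of Hausdorff dimension zero. Third, for almost all cross weights and noise covariances, we upgrade this to convergence of every run to one of finitely many cycles.

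### A. Related Works

**1) SF-LQ Problem.** Lin, Fardad and Jovanović [2] introduced the alternating direction method of multipliers (ADMM) for sparse feedback design. The convex parameterization by a block-diagonal Lyapunov matrix goes back to [3]; see also [4]. The closest work is [1], whose formulation and algorithm we use. Its convergence theorem assumes that the iterates stay in a convex region where the convex term is $L$-smooth, and that $\eta<\min\{(2-\xi)/(2L),1/L\}$, where $\xi$ is the relaxation parameter.

**2) First-Order Nonconvex Optimization.** The standard analyses of nonconvex DR splitting require one smooth term and a small step [5], [6]. Results for two nonsmooth terms use one of the following:

- restricted strong convexity [7];
- prox-regularity, subtransversality and a sufficiently large ADMM penalty [8];
- locally Lipschitz, Clarke regular terms and vanishing steps [9];
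- a Lipschitz loss, a relaxed $\ell_0$-penalty and a safeguarded algorithm [10].

The representation of nonconvex DR splitting by finitely many averaged maps was used for local convergence in [11], [12], and [11] gives an example of a limit cycle. These works do not describe general orbits at an arbitrary fixed step size.

**3) Piecewise Contractions.** Typical asymptotic periodicity is known for several classes of piecewise strict contractions [13]–[17]. In particular, Gaivão [15] obtains exceptional sets of dimension zero for interval maps. We borrow from this literature the idea of covering exceptional parameters by counting itineraries.

Strict contraction cannot simply be dropped. If $\alpha\in(0,1)$ is irrational, the system that applies $x\mapsto x+\alpha$ below a threshold and $x\mapsto x+\alpha-1$ above it is aperiodic for *every* threshold. The DR branches for SF-LQ can also act as translations on open sets (Section V), so another mechanism is needed.

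### B. Contributions

**1) Contributions for LQ Control.**

- For feasible instances with positive definite data, almost all cross weights and noise covariances, and all $\gamma$ outside a set of dimension zero, every run converges to one of finitely many cycles. Its sequence of topologies is therefore eventually periodic (Theorem 2).
- The average over any cycle gives a robustly stabilizing gain. Its certified cost lies between the optimal values for the union and the intersection of the topologies visited (Theorem 3).

**2) Contributions for Nonconvex Optimization.**

- For every proper, closed, coercive, convex, semialgebraic loss, every $\eta>0$ and $\xi\in(0,2)$, and all $\gamma$ outside a set of dimension zero, every run accumulates on a cycle. It converges to that cycle unless the cycle is degenerate and touches the threshold (Theorem 1). The loss need not be generic.
- The main tool is an exponential forgetting estimate for semialgebraic averaged maps, which assumes no contraction or error bound (Lemma 4).

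**Notation.** Matrices carry the Frobenius inner product and norm. The space $\mathbb H$ is Euclidean, with coordinates partitioned into $q$ blocks indexed by $[q]=\{1,\dots,q\}$. For $P\in\mathbb H$, $P_i$ is its $i$th block and $\|P\|_0$ counts its nonzero blocks. For $S\subseteq[q]$, $\Pi_S$ is the projection onto the blocks in $S$. A function is coercive if its sublevel sets are bounded. Dimension means Hausdorff dimension. A subset of $\mathbb R$ of dimension zero is Lebesgue null.

## II. Preliminaries

Consider the system
$$\dot{\mathbf x}=A\mathbf x+B\mathbf u+B_w\mathbf w,\qquad \mathbf z=C\mathbf x+D\mathbf u,\qquad \mathbf u=-K\mathbf x .$$
Put $V=B_wB_w^\top$. The triple $(A,B,V)$ lies in the convex hull of known vertices $(A_i,B_i,V_i)$, $i\in[M]$. Let $J(K)$ be the squared $\mathcal H_2$-norm from $\mathbf w$ to $\mathbf z$, and set
$$Q=C^\top C,\quad R=D^\top D,\quad N=D^\top C,\quad \mathbf R=\begin{pmatrix}Q&-N^\top\\-N&R\end{pmatrix}.$$
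The setting of [1] is $N=0$ and $V_1=\dots=V_M$. Inputs and states are divided into groups. This divides $K\in\mathbb H=\mathbb R^{n_u\times n_x}$ into $q$ blocks, one for each possible link.

### A. SF-LQ Problem

Let $\mathcal W$ be the cone of matrices
$$W=\begin{pmatrix}W_1&P^\top\\P&W_3\end{pmatrix}\succeq0$$
in which $W_1$ is block diagonal with respect to the state groups. Write $P(W)=P$ and
$$\mathcal L_i(W)=A_iW_1+W_1A_i^\top-B_iP-P^\top B_i^\top .$$
Call $W\in\mathcal W$ *feasible* if $\mathcal L_i(W)+V_i\preceq0$ for all $i$. The epi-composition function of [1] is
$$f(P)=\inf\{\langle\mathbf R,W\rangle: W\text{ feasible},\ P(W)=P\},\tag{1}$$
and the SF-LQ problem is
$$\min_{P\in\mathbb H}\ \zeta(P)=f(P)+\gamma\|P\|_0,\qquad\gamma>0.\tag{2}$$

**Assumption 1.** $\mathbf R\succ0$, every $V_i\succ0$, and a feasible $W$ exists.

By scaling $W$, feasibility does not depend on the choice of the $V_i\succ0$. The following facts are essentially those of [1], [3].

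**Lemma 1.** *Under Assumption 1, $f$ is proper, closed, convex, coercive and semialgebraic. If $f(P)<\infty$, the infimum in (1) is attained at some $W$ with $W_1\succ0$. The gain $K=PW_1^{-1}$ has the same nonzero blocks as $P$. It stabilizes every plant in the polytope, with $J(K)\le f(P)$.*

The proofs of all lemmas and theorems are in the Appendix.

### B. DFT-LQ Problem

In this parameterization, the distributed LQ problem with fixed topology $S\subseteq[q]$ (DFT-LQ) is the convex problem
$$\operatorname{val}(S)=\inf\{f(P):P=\Pi_SP\}.$$

## III. DR Splitting Algorithm

Most of the analysis needs only the following assumption. By Lemma 1, it holds for (1) under Assumption 1.

**Assumption 2.** The function $f:\mathbb H\to(-\infty,\infty]$ is proper, closed, convex, coercive and semialgebraic.

Fix any $\eta>0$ and $\xi\in(0,2)$. DR splitting for (2) is
$$u_k=\operatorname{prox}_{\eta f}(s_k),\qquad v_k\in\operatorname{prox}_{\eta\gamma\|\cdot\|_0}(2u_k-s_k),\qquad s_{k+1}=s_k+\xi(v_k-u_k).\tag{3}$$
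It is equivalent to relaxed ADMM with penalty $1/\eta$ [1], [6]. A *run* is any sequence generated by (3), from any initial point and with any choice of $v_k$.

### A. Structure of Iteration (3)

Put $\tau=\sqrt{2\gamma\eta}$ and
$$u(s)=\operatorname{prox}_{\eta f}(s),\qquad y(s)=\frac{s-u(s)}\eta\in\partial f(u(s)),\qquad r(s)=2u(s)-s .$$
The map $r$ is nonexpansive. Call $S\subseteq[q]$ *$\tau$-admissible at $s$* if $\|r(s)_i\|\ge\tau$ for $i\in S$ and $\|r(s)_i\|\le\tau$ for $i\notin S$. A *tie* is an equality $\|r(s)_i\|=\tau$.

The second step of (3) is block hard thresholding: $v_k=\Pi_{S_k}r(s_k)$ for an admissible $S_k$. Hence $s_{k+1}=T_{S_k}(s_k)$, where
$$T_S=I-G_S,\qquad G_S=\xi(u-\Pi_Sr)=\xi(\Pi_{S^c}u+\eta\Pi_Sy).\tag{4}$$
These maps are semialgebraic and do not depend on $\gamma$.

Let $\kappa=(2-\xi)/\xi$. For $a,b\in\mathbb H$ and $g=\xi(\Pi_{S^c}a+\Pi_Sb)$, we have $\langle g,a+b\rangle=\|g\|^2/\xi+\xi\langle a,b\rangle$. Therefore
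$$\|a+b-g\|^2=\|a+b\|^2-\kappa\|g\|^2-2\xi\langle a,b\rangle.\tag{5}$$
Take $a=u(s)-u(s')$ and $b=\eta(y(s)-y(s'))$. Monotonicity of $\partial f$ gives the equivalent inequalities
$$\langle G_Ss-G_Ss',s-s'\rangle\ge\xi^{-1}\|G_Ss-G_Ss'\|^2,\tag{6}$$
$$\|T_Ss-T_Ss'\|^2\le\|s-s'\|^2-\kappa\|G_Ss-G_Ss'\|^2.\tag{7}$$

**Lemma 2.** *Under Assumption 2, for each $\gamma>0$ there is a closed ball in which every run eventually remains.*

We use the following terms.

- A *trajectory* is a sequence $p=(S_k,s_k)_{k\in\mathbb Z}$ with $s_{k+1}=T_{S_k}s_k$. Its *residuals* are $g_k=s_k-s_{k+1}$. It is *$\tau$-admissible* if each $S_k$ is $\tau$-admissible at $s_k$.
- A *cycle* is a periodic $\tau$-admissible trajectory. Fixed points are cycles of period one.
- A periodic trajectory is *degenerate* if a different periodic trajectory has the same sequence $(S_k)$.
- A *minimal set* is a nonempty, compact, shift-invariant set of trajectories, in the product topology, with no proper subset of this kind.

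Every nonempty compact invariant set contains a minimal set. In a minimal set $X$, every point is a cluster point of the forward shifts of every other point [18]. The next two lemmas do not assume admissibility.

**Lemma 3.** *Under Assumption 2, let $p,p'$ belong to the same minimal set. If $S_k=S_k'$ for all $k<0$, then $s_0=s_0'$.*

**Lemma 4 (Exponential forgetting).** *Under Assumption 2, the minimal sets can be divided into countably many classes with the following property. Each class has constants $C_0$, $\ell$ and $\lambda\in(0,1)$ such that*
$$\|g_0-g_0'\|\le C_0\lambda^n$$
*whenever $X,X'$ are in the class, $p\in X$, $p'\in X'$, $n\ge\ell$, and $S_k=S_k'$ for $-n\le k\le0$.*

Lemma 4 compares different minimal sets, and so allows us to compare different values of $\gamma$. It controls only residuals. This suffices because, at a tie, the residual jumps by exactly $\xi\tau$ in the switching block.

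### B. Convergence Analysis

A *limit trajectory* of a run is a pointwise limit of shifts $(S_{k_j+k},s_{k_j+k})_k$ with $k_j\to\infty$. A run *converges to a cycle* $(\hat S_k,\hat s_k)$ if, after a shift of the cycle, $S_k=\hat S_k$ for all large $k$ and $s_k-\hat s_k\to0$. In that case $u_k-\hat u_k\to0$ and $v_k-\hat v_k\to0$ as well.

**Theorem 1.** *Let Assumption 2 hold, $\eta>0$ and $\xi\in(0,2)$. There is a set $\Gamma\subset(0,\infty)$ of Hausdorff dimension zero such that the following hold for every $\gamma\notin\Gamma$.*

1. *Every minimal set of $\tau$-admissible trajectories consists of the shifts of one cycle.*
2. *Every run has a cycle among its limit trajectories.*
3. *The run converges to that cycle, unless the cycle both has a tie and is degenerate.*

The set $\Gamma$ depends on the problem data, $\eta$ and $\xi$, but not on the initial point or the resolution of ties. The exception in part 3 disappears for almost all data.

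**Theorem 2.** *Fix $\eta>0$ and $\xi\in(0,2)$, and consider one of the following families of functions $f_\theta$.*

- *(a) The function (1) with fixed $A_i,Q,R$, a fixed common $B_i=B$, and a common $V_i=V$. The parameter $\theta=(N,V)$ ranges over the values satisfying Assumption 1.*
- *(b) The function (1) with arbitrary fixed $A_i,B_i,Q,R$. The parameter $\theta=(N,V_1,\dots,V_M)$ ranges over the values satisfying Assumption 1.*
- *(c) The function $f(\cdot-a)-\langle c,\cdot\rangle$, where $f$ satisfies Assumption 2. The parameter $\theta=(c,a)$ ranges over the values for which this function is coercive.*

*For Lebesgue almost every $\theta$, there is a set $\Gamma_\theta$ of Hausdorff dimension zero with the following property. For every $\gamma\notin\Gamma_\theta$, iteration (3) has finitely many cycles, none has a tie, and every run converges to one of them.*

The normalization $N=0$ of [1] is a null set in families (a) and (b). Theorem 1 covers it as it stands, whereas Theorem 2 applies after an arbitrarily small random perturbation of $\theta$.

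## IV. Controllers Obtained From Cycles

In [1], a limit point of (3) is interpreted as a solution of a DFT-LQ problem. The next theorem extends this interpretation to cycles. A bar denotes the average over one period.

**Theorem 3.** *Let $f$ be given by (1) under Assumption 1. For a cycle of (3), put $S^\cup=\bigcup_kS_k$ and $S^\cap=\bigcap_kS_k$.*

1. *We have $\bar u=\bar v=\Pi_{S^\cup}\bar u$ and $f(\bar u)<\infty$. Thus $\bar u$ yields a robustly stabilizing gain $K$ that uses only links in $S^\cup$, with $J(K)\le f(\bar u)$.*
2. *The certified cost satisfies*
$$\operatorname{val}(S^\cup)\le f(\bar u)\le\operatorname{val}(S^\cap)-\frac{2-\xi}{2\eta}\,\overline{\|u_k-v_k\|^2}.$$
*If $S_k$ is constant, the cycle is a fixed point and $\bar u$ solves the DFT-LQ problem for that topology.*
3. *If $\xi\le1$, then for every $P\in\mathbb H$,*
$$f(\bar u)+\gamma\,\overline{|S_k|}\le\zeta(P)+\frac1{2\eta}\,\overline{\|P-u_k\|^2}.$$

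For a fixed point, part 3 is the usual proximal optimality inequality. A cycle satisfies it with the average number of links, which may be smaller than $|S^\cup|$.

## V. Examples

Both examples are solved exactly. They use the scalar plant $A=0$, $B=Q=R=1$, $N=0$, $V=2$. Here $f(P)=2P$ for $P\ge1$ and $f(P)=\infty$ otherwise, so $u(s)=\max\{1,s-2\eta\}$.

**Example 1.** If $2\gamma\eta>1$, no run converges to a point.

**Solution.** At a limit point, some admissible $S$ would give $u=v$. Since $u\ge1$, the link would be active. Then $y=0$, so $u$ minimizes $f$ and $r=u=1<\tau$, a contradiction.

For $\xi=1/2$, the region $s\le1$ is invariant. On it, $u=1$ and $r=2-s$, and (3) becomes
$$r_{k+1}=\begin{cases}r_k+\tfrac12,&S_k=\emptyset\quad(r_k\le\tau),\\[2pt] \tfrac12(r_k+1),&S_k=\{1\}\quad(r_k\ge\tau).\end{cases}\tag{8}$$
For $3/2<\tau<2$, it has the cycle $r=3/2,\,2$. Along this cycle $v=0,\,2$, and the average $\bar v=1$ is the minimizer of (2).

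**Example 2.** For $\xi=1/2$ and any $\eta>0$, there are uncountably many $\gamma$ for which some run has no periodic limit trajectory.

**Solution.** We use a Sturmian series of the type familiar from contracted rotations [19]. For irrational $\alpha\in(0,1)$, define
$$\varrho_\alpha(\phi)=\tfrac12\sum_{j\ge0}2^{\lfloor\phi-j\alpha\rfloor},\qquad\phi\in[0,1).$$
This function is nondecreasing and at least $1$. Shifting the summation index gives
$$\varrho_\alpha(\phi+\alpha)=\varrho_\alpha(\phi)+\tfrac12\quad(\phi<1-\alpha),\qquad \varrho_\alpha(\phi+\alpha-1)=\tfrac12(\varrho_\alpha(\phi)+1)\quad(\phi\ge1-\alpha).$$
Hence $r_k=\varrho_\alpha(k\alpha\bmod1)$ solves (8) for $\tau_\alpha=\varrho_\alpha(1-\alpha)$. In any $n$ consecutive steps, the number of active steps differs from $n\alpha$ by at most one. So no limit trajectory is periodic. Finally, $\tau_\alpha=\frac12\sum_{j\ge1}2^{\lfloor1-j\alpha\rfloor}$ is strictly decreasing in $\alpha$.

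For any $|N|<1$ and $V>0$, we have $f(P)=2(1-N)P$ on $P\ge V/2$. Both examples persist after scaling $s$ and $\tau$ by $V/2$. Thus generic data remove neither the cycles nor the uncountable exceptional set.

## VI. Conclusion

For any step size and any relaxation parameter in $(0,2)$, and for all penalty weights outside a set of dimension zero, every DR run for an SF-LQ instance satisfying Assumption 1 accumulates on a cycle. For almost all cross weights and noise covariances, every run converges to one of finitely many cycles. Each cycle yields a stabilizing controller.

We have not proved convergence of the whole run when it accumulates only on degenerate cycles with ties, and we have not excluded this case when $N=0$. The proofs also give no bound on the period or on the length of the transient.

## Appendix

### Proof of Lemma 1

The feasible set is closed, convex and semialgebraic. Since $\mathbf R\succ0$, the function $\langle\mathbf R,\cdot\rangle$ has compact sublevel sets on it. This gives attainment and, with the Tarski–Seidenberg theorem, the stated properties of $f$.

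Let $W$ be feasible. If $W_1x=0$, then $Px=0$ because $W\succeq0$. Thus $x^\top V_ix\le0$ and $x=0$. So $W_1\succ0$, and its block-diagonal form gives the claim about blocks.

The inequality $(A-BK)W_1+W_1(A-BK)^\top+V\preceq0$ holds at the vertices, hence on the polytope. Therefore $A-BK$ is Hurwitz and its Gramian is at most $W_1$. Since $W_3\succeq PW_1^{-1}P^\top$,
$$J(K)\le\operatorname{Tr}\big((C-DK)W_1(C-DK)^\top\big)\le\langle\mathbf R,W\rangle.\qquad\blacksquare$$

### Proof of Lemma 2

Write $y_k=y(s_k)$. Identity (5) with $a=u_k$ and $b=\eta y_k$ gives
$$\|s_{k+1}\|^2-\|s_k\|^2=-\xi(2-\xi)\|u_k-v_k\|^2-2\xi\eta\langle u_k,y_k\rangle .$$
Since $u_k-v_k=\eta y_k+\Pi_{S_k^c}r(s_k)$, we have $\|u_k-v_k\|\ge\eta\|y_k\|-\tau\sqrt q$. For a fixed $P_0\in\operatorname{dom}f$, convexity gives $\langle u_k,y_k\rangle\ge f(u_k)-f(P_0)-\|P_0\|\|y_k\|$. Hence
$$\|s_{k+1}\|^2-\|s_k\|^2\le c_1-c_2\|y_k\|^2-2\xi\eta f(u_k),$$
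with constants $c_1,c_2>0$ independent of the run.

The right side is bounded above by some $c_3>0$. Because $f$ is coercive and $s_k=u_k+\eta y_k$, it is at most $-1$ whenever $\|s_k\|\ge\rho$, for a suitable $\rho$. Thus every run eventually satisfies $\|s_k\|^2\le\rho^2+c_3$. $\blacksquare$

### Proof of Lemma 3

Let $X$ be the minimal set. By (7), $\|s_k-s_k'\|$ is nonincreasing for $k\le0$. It is bounded, so it has a limit $\rho\ge\|s_0-s_0'\|$ as $k\to-\infty$.

A cluster point of the backward shifts of $(p,p')$ is a pair $\hat p,\hat p'\in X$ with the same sets $S_k$ and with distance $\rho$ at all times. By (7), their residuals agree. Hence $\hat s_k'=\hat s_k+d$ for a constant vector $d$ of norm $\rho$.

We finish with the translation argument of Gottschalk and Hedlund [18]. Adding $d$ to all states is continuous, commutes with the shift, and sends $\hat p$ into $X$. The shifts of $\hat p$ are dense in $X$, so this operation maps $X$ into itself. Boundedness forces $d=0$. $\blacksquare$

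### Proof of Lemma 4

We use four published results.

- **(F1)** A semialgebraic nonexpansive map on a subset of a Euclidean space has a semialgebraic nonexpansive extension to the whole space [20].
- **(F2)** A Lipschitz semialgebraic real function has finitely many Clarke critical values [21, Corollary 9].
- **(F3)** The Clarke Jacobian $\partial H$ of a Lipschitz map is upper semicontinuous, with compact convex values. It satisfies $H(z')-H(z)\in\operatorname{conv}\partial H([z,z'])\,(z'-z)$ and $\partial\langle e,H\rangle(z)=\partial H(z)^\top e$ [22, Section 2.6].
- **(F4)** If $t\in\mathbb R$ is transcendental over a subfield $\Bbbk$, there is a $\Bbbk$-derivation $\delta$ of $\mathbb R$ with $\delta t\ne0$ [23, Chapter VIII, §5]. Here a $\Bbbk$-derivation is an additive map $\delta:\mathbb R\to\mathbb R$ that vanishes on $\Bbbk$ and satisfies $\delta(ab)=a\,\delta b+b\,\delta a$.

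Fix a minimal set $X$, and define
$$E=\{e\in\mathbb H:\ p\mapsto\langle e,g_0(p)\rangle\text{ takes finitely many values on }X\}.$$
This is a linear subspace. For $p\in X$, let the *label* $c_k$ be the orthogonal projection of $g_k$ onto $E$. The labels form a finite set $F\subset E$.

We show that there are only countably many pairs $(E,F)$, and that the dynamics contracts once $E$ is factored out.

**(i) The pair $(E,F)$ lies in a countable family independent of $X$.**

Take the field generated by the coefficients of finitely many polynomials that define the graphs of the maps $G_S$. Let $\Bbbk$ be the countable field of real numbers algebraic over it. Let $\delta$ be a $\Bbbk$-derivation, applied to vectors coordinatewise. We claim that for all $s$ and $S$,
$$\langle\delta(G_Ss),\delta s\rangle\ge\xi^{-1}\|\delta(G_Ss)\|^2.\tag{9}$$

This is an instance of the chain rule for derivations on semialgebraic sets (compare [24]), and we include the argument. Put $x=(s,G_Ss)$, and let $t$ be a transcendence basis of $\Bbbk(x)$ over $\Bbbk$. If $t$ is empty, then $\delta x=0$ and (9) is trivial.

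Otherwise, each coordinate $x_j$ is a simple root of $\pi_j(t,\cdot)$ for some polynomial $\pi_j$ over $\Bbbk$. The implicit function theorem gives an analytic map $\psi$ with $\psi(t)=x$ and $\pi_j(t',\psi_j(t'))=0$ for $t'$ near $t$. On a small rational box around $t$, this map is semialgebraic over $\Bbbk$. Applying $\delta$ to $\pi_j(t,x_j)=0$ shows that $\delta x=\psi'(t)\,\delta t$.

The set of $t'$ in the box with $\psi(t')\in\operatorname{graph}G_S$ is semialgebraic over $\Bbbk$ and contains $t$. No nonzero polynomial over $\Bbbk$ vanishes at $t$, so this set contains a neighborhood of $t$. Apply (6) to the graph points $\psi(t)$ and $\psi(t+\epsilon\,\delta t)$, divide by $\epsilon^2$, and let $\epsilon\to0$. This proves (9).

Now fix $p\in X$. Since $\delta s_{k+1}=\delta s_k-\delta g_k$, inequality (9) gives
$$\|\delta s_{k+1}\|^2\le\|\delta s_k\|^2-\kappa\|\delta g_k\|^2 .$$
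Hence $\delta g_k\to0$ as $k\to+\infty$. No continuity of $\delta$ is used here or below. For $e\in E$,
$$\langle\delta e,g_k\rangle=\delta\langle e,g_k\rangle-\langle e,\delta g_k\rangle.\tag{10}$$
The first term on the right takes finitely many values, and the second tends to zero. So the left side has finitely many cluster values. Every value of $g_0$ on $X$ is a cluster point of $(g_k)_{k\ge0}$. Therefore $\delta e\in E$.

Let $e_1,e_2,\dots$ be the reduced row echelon basis of $E$. The vector $\delta e_j\in E$ vanishes in every pivot coordinate, so $\delta e_j=0$. This holds for all $\delta$. By (F4), the coordinates of $e_j$ lie in $\Bbbk$.

Each value $\alpha$ of $\langle e_j,g_0\rangle$ on $X$ equals $\langle e_j,g_k\rangle$ for infinitely many $k\ge0$. Along these indices, (10) gives $\delta\alpha=\langle e_j,\delta g_k\rangle\to0$. Thus $\alpha\in\Bbbk$. So $(E,F)$ is specified by finitely many elements of $\Bbbk$.

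**(ii) Reduction to $E^\perp$.**

Let $z(s)$ be the projection of $s$ onto $E^\perp$. Fix $S$ and $c\in F$. If $G_Ss$ and $G_Ss'$ both have projection $c$ onto $E$, their difference lies in $E^\perp$. Then (6) becomes
$$\langle G_Ss-G_Ss',z(s)-z(s')\rangle\ge\xi^{-1}\|G_Ss-G_Ss'\|^2 .$$
On such points $s$, the rule $z(s)\mapsto G_Ss-c$ therefore defines a single-valued semialgebraic map on a subset of $E^\perp$, and this map satisfies (6).

A map $H$ satisfies (6) exactly when $I-(2/\xi)H$ is nonexpansive. By (F1), our map extends to a semialgebraic map $H_{S,c}:E^\perp\to E^\perp$ satisfying (6). We fix one extension for each triple $(E,S,c)$, independently of $X$. It is monotone and $\xi$-Lipschitz, and $I-H_{S,c}$ satisfies the analogue of (7).

Along any $p\in X$, with $z_k=z(s_k)$, we have
$$z_{k+1}=z_k-H_{S_k,c_k}(z_k),\qquad g_k=c_k+H_{S_k,c_k}(z_k).\tag{11}$$

**(iii) The reduced dynamics contracts near $X$.**

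We claim that some integer $m\ge2$ has the following property. Let $p\in X$, and let $(z_k')$ follow the recursion in (11) with the sets and labels of $p$. Then
$$\|z_0'-z_0\|\le1/m\quad\Longrightarrow\quad\|z_m'-z_m\|\le(1-1/m)\|z_0'-z_0\|.\tag{12}$$

Suppose not. For each $m$, choose a violating trajectory $p^m$ and write $d_k^m=z_k'-z_k$ for the corresponding differences. Then $0<\|d_0^m\|\le1/m$, and (7) gives
$$\kappa\sum_{k=0}^{m-1}\|d_{k+1}^m-d_k^m\|^2\le\|d_0^m\|^2-\|d_m^m\|^2\le\frac2m\|d_0^m\|^2 .$$
Pass to a subsequence along which $p^m\to p\in X$ and $d_0^m/\|d_0^m\|\to e$, a unit vector in $E^\perp$. For each fixed $k\ge0$,
$$\frac{d_k^m}{\|d_0^m\|}\to e,\qquad\frac{d_k^m-d_{k+1}^m}{\|d_0^m\|}\to0 .$$

The pair $(S_k,c_k)$ is a continuous, finite-valued function on $X$. So it is the same for $p^m$ and $p$ when $m$ is large. Write $H$ for the corresponding map. Then $d_k^m-d_{k+1}^m$ is the difference of the values of $H$ at two points that differ by $d_k^m$ and tend to $z_k$. By (F3), some $Z\in\partial H(z_k)$ satisfies $Ze=0$.

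Monotonicity of $H$ gives $Z+Z^\top\succeq0$. Since $e^\top(Z+Z^\top)e=0$, we get $(Z+Z^\top)e=0$, and hence $Z^\top e=0$. By (F3), $z_k$ is a Clarke critical point of $\langle e,H\rangle$. By (11), the critical value is $\langle e,g_k\rangle$.

Only finitely many maps $H_{S,c}$ occur. By (F2), the sequence $(\langle e,g_k\rangle)_{k\ge0}$ takes finitely many values. The forward shifts of $p$ are dense in $X$, so $e\in E$. This contradicts $e\in E^\perp$ and $\|e\|=1$, and proves (12).

**(iv) Definition of the classes.**

Choose $\epsilon\in(0,1/(4m))$ such that $\xi\epsilon$ is smaller than the distance between any two distinct points of $F$. By Lemma 3 and compactness, there is $\ell$ such that two trajectories of $X$ with the same $S_{-\ell},\dots,S_{-1}$ satisfy $\|s_0-s_0'\|\le\epsilon$.

Since $G_S$ is $\xi$-Lipschitz, the word $(S_{-\ell},\dots,S_0)$ determines $c_0$ on $X$. We can also assign to this word a rational point within $1/(2m)$ of every corresponding $s_0$. Record these labels and points in a finite table.

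The class of $X$ is given by $E$, $F$, $m$, $\ell$ and this table. By (i), there are countably many classes.

Let $p,p'$ be as in the lemma. The common table shows that $c_k=c_k'$ for $\ell-n\le k\le0$, and that $\|z_{\ell-n}-z_{\ell-n}'\|\le1/m$. Apply (12) on consecutive stretches of length $m$, and nonexpansiveness on the remaining steps. By (11),
$$\|g_0-g_0'\|\le\xi\|z_0-z_0'\|\le\frac\xi m\Big(1-\frac1m\Big)^{\lfloor(n-\ell)/m\rfloor}.\qquad\blacksquare$$

### Proof of Theorem 1

Let $\mathcal T$ be the set of $\tau>0$ for which there is an infinite minimal set of $\tau$-admissible trajectories. Choose one such set $X_\tau$ for each $\tau\in\mathcal T$. Its sequences $(S_k)$ form a subshift $\Sigma_\tau$ on $\beta=2^q$ symbols. By Lemma 3, $\Sigma_\tau$ is infinite.

**(i) Counting branching words.**

Fix $\tau\in\mathcal T$. Let $w(n)$ be the number of words of length $n$ in $\Sigma_\tau$, and let $h=\lim_n n^{-1}\log w(n)$ be its entropy. A *past* is a sequence $(S_k)_{k<0}$ occurring in $\Sigma_\tau$. It is *branching* if it can be followed by two different symbols.

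Let $b(n)$ be the number of words of length $n$ that are suffixes of branching pasts. This number is nondecreasing in $n$. We claim that
$$b(n)\ge\frac{\exp(hn)}{\beta n}\qquad(n\ge1).\tag{13}$$

Let $\chi(n)$ be the largest number of continuations of length $n$ of a single past. There is $n'$ such that every word of length at least $n'$ has at most $\chi(n)$ continuations of length $n$. Otherwise, compactness would produce a past with more. Hence
$$w(n'+jn)\le w(n')\chi(n)^j\qquad(j\ge0).$$
It follows that $\chi(n)\ge\exp(hn)$. It also follows that $\chi(1)\ge2$, since otherwise $w$ would be bounded and $\Sigma_\tau$ finite. Thus $b(n)\ge1$.

Consider the tree of continuations of a past attaining $\chi(n)$. At each depth $k<n$, at most $b(k)\le b(n)$ nodes have more than one child. Therefore
$$\chi(n)\le1+(\beta-1)n\,b(n)\le\beta n\,b(n),$$
which proves (13).

**(ii) A branching past determines $\tau$.**

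Let $p,p'\in X_\tau$ have the same past, with $S_0=S\ne S'=S_0'$. By Lemma 3, $s_0=s_0'$. Both $S$ and $S'$ are admissible there, so $\|r(s_0)_i\|=\tau$ for every $i$ in the symmetric difference $S\triangle S'$. By (4),
$$\|g_0-g_0'\|=\xi\tau\sqrt{|S\triangle S'|}.\tag{14}$$

Say that $\tau$ *owns* a triple $(\omega,S,S')$, with $S\ne S'$, if the word $\omega$ is a suffix of a past of $\Sigma_\tau$ that can be followed by both $S$ and $S'$.

Fix a class from Lemma 4. Suppose that $X_\tau$ and $X_{\tilde\tau}$ lie in it, and that $\tau$ and $\tilde\tau$ own a common triple with $|\omega|=n\ge\ell$. Apply Lemma 4 once to the word $\omega S$ and once to $\omega S'$. Then (14) gives
$$|\tau-\tilde\tau|\le\rho_n:=2C_0\lambda^n/\xi.\tag{15}$$

**(iii) The set $\mathcal T$ has dimension zero.**

Keep the class fixed, and let $\epsilon>0$. For each $\tau$ with $X_\tau$ in the class, choose a length $\nu$ such that the set $\mathcal U$ of words of length $\nu$ in $\Sigma_\tau$ satisfies $|\mathcal U|\le\exp((h+\epsilon)\nu)$. Group these values of $\tau$ by $(\nu,\mathcal U)$. There are countably many groups.

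Fix a group and take $n=j\nu\ge\ell$. Every word of length $n$ of any member is a concatenation of $j$ words from $\mathcal U$. So the members together own at most $\beta^2|\mathcal U|^j$ triples with $|\omega|=n$. By (13), each member owns at least
$$\frac{|\mathcal U|^j\exp(-\epsilon n)}{\beta n}$$
of them.

By (15), members more than $\rho_n$ apart own disjoint sets of triples. A set of members with mutual distances greater than $\rho_n$ therefore has at most $\beta^3n\exp(\epsilon n)$ elements. Taking a maximal such set, we cover the group by that many intervals of length $2\rho_n$.

Letting $j\to\infty$ shows that the group has dimension at most $\epsilon/\log(1/\lambda)$. Take the countable union over groups, let $\epsilon\to0$, and then take the countable union over classes. This gives $\dim\mathcal T=0$.

**(iv) Conclusion.**

There are countably many periodic sequences $(S_k)$, hence countably many nondegenerate periodic trajectories. They do not depend on $\tau$. Let $\mathcal T_0$ be the countable set of values $\|r(s_k)_i\|$ along them, and put
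$$\Gamma=\{\tau^2/(2\eta):\tau\in\mathcal T\cup\mathcal T_0,\ \tau>0\}.$$
This set has dimension zero. Let $\gamma\notin\Gamma$.

Every $\tau$-admissible minimal set is finite, which proves part 1. By Lemma 2, the limit trajectories of a run form a nonempty compact invariant set. They are admissible, because admissibility is a closed condition. This set contains a minimal set, which proves part 2.

By the choice of $\mathcal T_0$, a cycle with a tie is degenerate. It remains to treat a cycle $\hat p$ without ties. Its margin
$$\mu=\min_{k,i}\big|\,\|r(\hat s_k)_i\|-\tau\,\big|$$
is positive. Since $r$ and the maps $T_S$ are nonexpansive, induction gives, for any run,
$$\|s_{k_0}-\hat s_0\|<\mu\ \Longrightarrow\ S_{k_0+k}=\hat S_k\ \text{ and }\ \|s_{k_0+k}-\hat s_k\|\le\|s_{k_0}-\hat s_0\|\quad(k\ge0).\tag{16}$$
If $\hat p$ is a limit trajectory of the run, then $s_{k_j}\to\hat s_0$ along indices $k_j$ that we may take congruent modulo the period. Applying (16) at these indices proves part 3. $\blacksquare$

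### Proof of Theorem 2

We use the fact that a monotone set-valued map on a Euclidean space has at most one value outside a Lebesgue null set [25]. Below, $\Delta$ denotes an unprimed quantity minus its primed counterpart.

We first show that, for almost every $\theta$, no periodic trajectory is degenerate. There are countably many finite words. It therefore suffices to fix $S_0,\dots,S_{L-1}$ and prove that, for almost every $\theta$, at most one $L$-periodic trajectory has this word.

Consider two such trajectories, for parameters $\theta$ and $\theta'$. Apply (5) with $a=\Delta u_k$ and $b=\eta\Delta y_k$, and sum over a period. This gives
$$\sum_k\langle\Delta u_k,\Delta y_k\rangle\le0.\tag{17}$$
If $\theta=\theta'$, then (7) and periodicity force $\Delta g_k=0$. By (4), there is then a constant vector $d$ with
$$\Delta s_k=d,\qquad\Delta u_k=\Pi_{S_k}d,\qquad\eta\Delta y_k=\Pi_{S_k^c}d.\tag{18}$$

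**(i) Families (a) and (b).**

Let $y\in\partial f_\theta(u)$, and let $W$ be any minimizer in (1) for $P=u$. Then $W$ minimizes $\langle\mathbf R,W\rangle-\langle y,P(W)\rangle$ over the feasible set. Twice a feasible matrix satisfies all the Lyapunov inequalities strictly, so Slater's condition holds.

There are therefore multipliers $\Lambda_i\succeq0$ with $\langle\Lambda_i,\mathcal L_i(W)+V_i\rangle=0$ such that $W$ minimizes
$$\langle\mathbf R,\cdot\rangle-\langle y,P(\cdot)\rangle+\sum_i\langle\Lambda_i,\mathcal L_i(\cdot)\rangle\quad\text{over }\mathcal W.\tag{19}$$
Keep $W_1\succ0$ fixed, substitute the optimal $W_3=PW_1^{-1}P^\top$, and differentiate in $P$. We obtain
$$y=2RuW_1^{-1}-2N-2\sum_iB_i^\top\Lambda_i.\tag{20}$$

Take a second such tuple $(u',y',W',\Lambda')$ for $\theta'$. Comparing $W$ with $W'$ in (19), and using complementarity and the feasibility of $W'$, gives
$$\langle\mathbf R,\Delta W\rangle-\langle y,\Delta u\rangle-\sum_i\langle\Lambda_i,\Delta V_i\rangle\le0 .$$
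Add the inequality with the roles exchanged. Since $\langle\Delta\mathbf R,\Delta W\rangle=-2\langle\Delta N,\Delta u\rangle$, we get
$$2\langle\Delta N,\Delta u\rangle+\sum_i\langle\Delta V_i,\Delta\Lambda_i\rangle\ge-\langle\Delta u,\Delta y\rangle.\tag{21}$$

In family (b), associate with $\theta$ all tuples
$$\Big(2\sum_ku_k,\ \sum_k\Lambda_{1,k},\ \dots,\ \sum_k\Lambda_{M,k}\Big)$$
that arise from $L$-periodic trajectories with the given word and any choice of multipliers. In family (a), use the pairs $(2\sum_ku_k,\sum_{i,k}\Lambda_{i,k})$. By (17) and (21), this set-valued map is monotone. So it has at most one value for almost every $\theta$.

Fix such a $\theta$ and two trajectories. By (18), $\sum_k\Pi_{S_k}d=0$. Hence $\Pi_{S_k}d=0$ and $u_k=u_k'$ for every $k$. We may thus use the same $W$ for both trajectories at time $k$. Then (18) and (20) give
$$d=\eta\Delta y_k=-2\eta\sum_iB_i^\top\Delta\Lambda_{i,k}.$$
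In either family, the right side sums to zero over a period. Hence $d=0$.

**(ii) Family (c).**

Here $y_k+c\in\partial f(u_k-a)$, so $\langle\Delta y_k+\Delta c,\Delta u_k-\Delta a\rangle\ge0$. Together with (17), this shows that
$$(c,a)\mapsto\Big(\sum_ku_k,\ -\sum_k(y_k+c)\Big)$$
is monotone. For almost every $\theta$, the sum $\sum_ks_k=\sum_k(u_k+\eta y_k)$ is therefore unique, and (18) gives $d=0$.

**(iii) Convergence and finiteness.**

Fix $\theta$ with no degenerate periodic trajectory, and let $\Gamma_\theta$ be the set constructed in the proof of Theorem 1. For $\gamma\notin\Gamma_\theta$, no cycle has a tie, and every run converges to a cycle.

Suppose there are infinitely many cycles $p^j$, distinct up to shifts. They lie in the ball of Lemma 2, so a subsequence converges to an admissible trajectory $p$. The forward half of $p$ is a run, and so converges to a cycle $\hat p$ with margin $\mu>0$.

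Choose $k_0$ with $\|s_{k_0}(p)-\hat s_0\|<\mu$. The same inequality holds for $p^j$ when $j$ is large in the subsequence. By (16) and periodicity, $p^j$ has the same sequence $(S_k)$ as a shift of $\hat p$. By nondegeneracy, it equals that shift. This is a contradiction. $\blacksquare$

### Proof of Theorem 3

Summing the last equation of (3) over a period gives $\bar u=\bar v$, and $\bar v$ is supported in $S^\cup$. Convexity gives $f(\bar u)\le\overline{f(u_k)}<\infty$. Part 1 now follows from Lemma 1, and so does the lower bound in part 2.

Let $P\in\operatorname{dom}f$ be supported in $S^\cap$. Identity (5) with $a=u_k-P$ and $b=\eta y_k$, together with $\langle u_k-P,y_k\rangle\ge f(u_k)-f(P)$, gives
$$\|s_{k+1}-P\|^2\le\|s_k-P\|^2-\xi(2-\xi)\|u_k-v_k\|^2-2\xi\eta\big(f(u_k)-f(P)\big).$$
Averaging proves the upper bound in part 2. If $S^\cup=S^\cap$, the two bounds force $u_k=v_k$ and $f(\bar u)=\operatorname{val}(S^\cup)$.

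For part 3, note that $v_k$ minimizes $\gamma\|\cdot\|_0+\langle y_k,\cdot-u_k\rangle+\frac1{2\eta}\|\cdot-u_k\|^2$. By the subgradient inequality, for every $P$,
$$f(u_k)+\gamma|S_k|+\langle y_k,v_k-u_k\rangle+\frac{\|v_k-u_k\|^2}{2\eta}\le\zeta(P)+\frac{\|P-u_k\|^2}{2\eta}.\tag{22}$$
The Moreau envelope $f^\eta$ has the $1/\eta$-Lipschitz gradient $y(\cdot)$. Hence
$$f^\eta(s_{k+1})\le f^\eta(s_k)+\xi\langle y_k,v_k-u_k\rangle+\frac{\xi^2}{2\eta}\|v_k-u_k\|^2 .$$
Averaging gives $\overline{\langle y_k,v_k-u_k\rangle}\ge-\frac\xi{2\eta}\overline{\|v_k-u_k\|^2}$. Substitute this into the average of (22), and use $\xi\le1$ and $f(\bar u)\le\overline{f(u_k)}$. $\blacksquare$
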